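\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\is}{\textsc{max independent set}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\val}{val}
\let\le\leqslant
\let\ge\geqslant

\title{\textbf{The best average-case exponent of fixed-order branch-and-bound for \is{} with polynomial-time bounds, for mean degree at most~$1/2$ and assuming $\NP\neq\coNP$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

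\begin{abstract}
We ask how much a better bounding function can reduce the expected tree size of fixed-order branch-and-bound for \is{} in $\GG(n,k/n)$. Unless $\NP=\coNP$, no bounding function computable in polynomial time makes this size subexponential, for any $k>0$. For $k\le 1/2$ we determine the best possible exponent under the same assumption, and show that the linear programming relaxation attains it. At $k=0.47$ the optimal base is about~$1.105$, against the bound~$1.867$ known for the elementary bounding function.
\end{abstract}

\section{Introduction}

In \is{} one looks for a largest set of pairwise non-adjacent vertices in a graph~$G(V,E)$. Its size is denoted by~$\alpha(G)$. Bourgeois, Catellier, Denat and Paschos~\cite{BCDP} analyzed, in the random graph $\GG(n,p)$, a best-first branch-and-bound algorithm that decides the vertices in a fixed order. Its bounding function, or \emph{potential}, is the number of vertices taken plus the number still undecided. They show that the expected size of the search tree is subexponential when $np\to0$ or $np\to\infty$. For $p=k/n$ they obtain an exponential upper bound, which peaks at $1.867^n$ for $k=0.47$.

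That potential ignores the edges among the undecided vertices. The obvious way to improve the algorithm is therefore to use a sharper one, based on clique covers or on linear or semidefinite programming. This paper is about the limit of such improvements.

\medskip\noindent
\textbf{Our contribution.} Assuming $\NP\ne\coNP$, we show that with any polynomial-time potential, and for infinitely many~$n$, the expected tree size is at least the expected number of maximum independent sets, up to a subexponential factor. This number is exponential for every $k>0$. Thus a worst-case assumption yields an average-case lower bound. We then prove, with no assumption, that the linear programming (LP) potential meets this bound for $k\le1/2$, and we compute the common exponent. We also find the optimal exponent when $np\to0$ and $p\ge n^{-2+\varepsilon}$.

\section{Preliminaries}\label{prelim}

Let $V=\{v_1,\dots,v_n\}$, and let $\Gamma(A)$ be the set of neighbors of $A\subseteq V$. A \emph{node} is a pair $t=(S,X)$ of disjoint vertex sets, the taken and the discarded vertices, with $S$ independent. Its set of \emph{free} vertices and its \emph{value} are
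\[
R(t)=V\setminus(S\cup X\cup\Gamma(S)),\qquad \val(t)=|S|+\alpha(G[R(t)]).
\]
The root is $(\emptyset,\emptyset)$, the level of $t$ is $|S\cup X|$, and the leaves are the nodes of level~$n$. To \emph{expand} a node is to choose an undecided vertex and to create a child that discards it and, if the vertex is free, a child that takes it. Except in Section~\ref{rules}, the order is fixed as in~\cite{BCDP}: the vertex chosen at level $i$ is~$v_{i+1}$.

A \emph{potential} is an integer-valued function with $u(G,t)\ge\val(t)$ for all $G$ and~$t$, and with equality at leaves. It is \emph{polynomial} if it can be computed from $(G,t)$ in worst-case polynomial time. The potential of~\cite{BCDP} is $n-|X|$. The \emph{LP potential} is $u_{\LP}(G,t)=|S|+\lfloor\alpha^*(G[R(t)])\rfloor$, where
\[
\alpha^*(F)=\max\Big\{\sum_{v} y_v:\ y\in[0,1]^{V(F)},\ y_v+y_w\le1\text{ for all }vw\in E(F)\Big\}.
\]

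The algorithm repeatedly selects a node of largest potential among those created and not yet expanded, a deepest one in case of a tie. It stops if this node is a leaf, and expands it otherwise. Some node of value $\alpha(G)$ is always available, so the last node selected has potential~$\alpha(G)$. This gives two standard facts (see~\cite{DP}):
\begin{itemize}
\item[(F1)] every expanded node has potential at least $\alpha(G)$;
\item[(F2)] every created node of potential greater than $\alpha(G)$ is expanded.
\end{itemize}
Our lower bounds use only~(F2). They therefore also hold for depth-first search, even if an optimal solution is supplied in advance.

The work closest to ours is~\cite{BCDP}, where the lower bound that is proved concerns exhaustive search. Exhaustive search is analyzed in detail in~\cite{BHRV}, and~\cite{DHP} treats \textsc{min dominating set} with an elementary potential. Weigt and Hartmann~\cite{WH} study the typical running time of a similar algorithm by methods of statistical physics. Exponential lower bounds on sufficiently dense random graphs are known for specific proof systems~\cite{Ch,BIS}. These results do not cover arbitrary polynomial potentials.

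Several of our ideas have precedents. Helmert and R\"oger~\cite{HR} showed that a constant additive error can force best-first search to expand exponentially many nodes; see also~\cite{DDMR}. Instances in two parts, where branching on the wrong part first is costly, appear in~\cite{BDSV}. The use of $\NP\neq\coNP$ to rule out exact tractable relaxations goes back to Karp and Papadimitriou~\cite{KP}. Coulomb and Bauer~\cite{CB} counted the maximum independent sets of labeled trees. The parameters $\beta$ and $\zeta$ below satisfy the same relation as two of their generating functions, and our vertex partitions extend their tricoloring.

\medskip\noindent
\textbf{Our results.} For $0<k\le2$, define $\beta\in(0,3/4)$ and $\zeta$ by
\begin{equation}\label{param}
\zeta=\sqrt{\beta e^{-\beta}},\qquad k=\zeta+\beta+\zeta e^{\beta}(e^{\zeta}-1).
\end{equation}
Both right-hand sides increase from $0$ with $\beta$, and the second exceeds $2.3$ at $\beta=3/4$. Hence $\beta$ exists and is unique. Put
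\begin{equation}\label{sigma}
\sigma(k)=\ln\frac{k}{\zeta}-(\zeta+\beta)+\frac{(\zeta+\beta)^2-2\beta}{2k}.
\end{equation}
Table~\ref{values} gives some values. Let $\TT_u(n,p)$ be the expected number of nodes expanded in $\GG(n,p)$ with potential~$u$, and write $\TT_{\LP}$ when $u=u_{\LP}$. We prove the following.
\begin{itemize}
\item For $0<k\le1/2$, $\TT_{\LP}(n,k/n)=e^{\sigma(k)n+o(n)}$. If $\NP\ne\coNP$, no polynomial potential achieves $O(\gamma^n)$ with $\gamma<e^{\sigma(k)}$ (Theorem~\ref{main}).
\item If $np\to0$ and $p\ge n^{-2+\varepsilon}$ for a fixed $\varepsilon>0$, then $\ln\TT_{\LP}(n,p)\sim n^2p/2$. If $\NP\ne\coNP$, no polynomial potential improves the constant $1/2$ (Theorem~\ref{vanishing}). The bound of~\cite{BCDP} on this logarithm is $O\big(n\ln\ln\frac1{np}\big/\ln\frac1{np}\big)$.
\item If $\NP\ne\coNP$, then for every $k>0$ no polynomial potential gives subexponential average complexity (Theorem~\ref{lower}). This remains true when the fixed order is replaced by a local rule, such as branching on a vertex of maximum degree (Theorem~\ref{local}).
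\end{itemize}

\begin{table}[ht]
\[
\begin{array}{l|cccc|cc}
k&0.1&0.25&0.47&0.5&1&2\\ \hline
e^{\sigma(k)}&1.040&1.076&1.105&1.108&1.129&1.118
\end{array}
\]
\caption{Rounded values of the base. For $k>1/2$ we prove only the lower bound.}\label{values}
\end{table}

Some complexity assumption is needed, since $\val$ is itself a polynomial potential if $\mathbf P=\NP$. The lower bounds concern the expectation, which is the measure used in~\cite{BCDP}, and they come from rare graphs. They apply to pruning by bounds, and not to algorithms that also use dominance rules, cache subproblems or solve components separately. Indeed, for $k\le1$ the problem itself can be solved in linear expected time~\cite{SS}.

\medskip\noindent
\textbf{Notations.} For a graph $F$, $\mu(F)$ is the number of maximum independent sets, $f(F)$ the least number of vertices whose removal leaves a forest, and $\varphi(F)$ the largest number of vertex-disjoint cycles. The dimension of the cycle space is $r(F)$. It equals the number of edges, minus the number of vertices, plus the number of components, and $f(F)\le r(F)$. We write $M(n,p)=\EE[\mu(G)]$ for $G$ drawn from $\GG(n,p)$.

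\section{Lower bounds for arbitrary potentials}

\subsection{The basic theorem}

We place a small graph, on which the potential always errs, at the end of the order. The algorithm must then enumerate all maximum independent sets of the rest.

\begin{definition}
A graph $H$ with $N\le n$ vertices is an \emph{$n$-trap} for $u$ if the following holds. Whenever $G$ is the disjoint union of a graph $G'$ on $v_1,\dots,v_{n-N}$ and of $H$ on the last $N$ vertices, every node $t$ with $V(H)\subseteq R(t)$ satisfies $u(G,t)>\val(t)$.
\end{definition}

\begin{lemma}\label{traps}
Let $\mathcal H$ be a class of graphs, recognizable in polynomial time, on which the decision version of \is{} is $\NP$-complete. Let $u$ be a polynomial potential and $d\ge2$ an integer. If $\NP\ne\coNP$, then infinitely many $H\in\mathcal H$ are $|V(H)|^d$-traps for~$u$.
\end{lemma}
\begin{proof}
Let $H\in\mathcal H$ and $n=|V(H)|^d$. Consider triples $(G',t,J)$, where $G'$ and $t=(S,X)$ are as in the definition and $J$ is an independent subset of $R(t)\setminus V(H)$. Such a triple has polynomial size and can be checked in polynomial time. Since $u(G,t)\ge\val(t)\ge|S|+|J|+\alpha(H)$, it certifies that
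\[
\alpha(H)\le u(G,t)-|S|-|J|.
\]
If $H$ is not an $n$-trap, some triple gives equality: take $u(G,t)=\val(t)$ and $J$ of maximum size. So if only finitely many $H$ are traps, the language $\{(H,s):H\in\mathcal H,\ \alpha(H)\le s\}$ belongs to~$\NP$. As it is $\coNP$-complete, $\NP=\coNP$.
\end{proof}

For many familiar potentials no assumption is needed. Call $u$ \emph{additive} if $u(G,t)=|S|+\lfloor h(G[R(t)])\rfloor$, where the graph invariant $h\ge\alpha$ is additive over disjoint unions and is not identically equal to~$\alpha$. The $5$-cycle shows that $\alpha^*$, the clique cover number and the Lov\'asz number~$\vartheta$ (see~\cite{Kn}) are examples.

\begin{lemma}\label{additive}
If $u$ is additive, some fixed graph is an $n$-trap for $u$ for all large~$n$.
\end{lemma}
\begin{proof}
Take a graph on which $h>\alpha$. Let $H$ consist of enough disjoint copies of it to have $h(H)\ge\alpha(H)+1$. If $V(H)\subseteq R(t)$, additivity gives $h(G[R(t)])\ge\alpha(G[R(t)])+1$.
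\end{proof}

\begin{theorem}\label{basic}
If $u$ has an $n$-trap with $N$ vertices, then for every $p$,
\[
\TT_u(n,p)\ge p^{N^2}(1-p)^{nN}\,M(n-N,p).
\]
\end{theorem}
\begin{proof}
With probability at least $p^{N^2}(1-p)^{nN}$, the last $N$ vertices induce the trap $H$ and have no other neighbors. This event is independent of the graph $G'$ on the other vertices. Suppose it occurs, and let $S$ be a maximum independent set of~$G'$. The node $(S,V(G')\setminus S)$ and all its ancestors have value $\alpha(G)$, and all vertices of $H$ are free in them. Their potentials therefore exceed $\alpha(G)$, and by~(F2) they are all expanded. This gives at least $\mu(G')$ expanded nodes.
\end{proof}

\subsection{Counting maximum independent sets}

\begin{lemma}\label{isolated}
If $np\to k>0$, then $\ln M(n,p)\ge(\frac{\ln2}{2}ke^{-2k}-o(1))n$. If $np\to0$, then $\ln M(n,p)\ge(1-o(1))n^2p/2$.
\end{lemma}
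\begin{proof}
If $Y$ components of $G$ are single edges, then $\mu(G)\ge2^Y$. As $\EE[Y]=\binom n2p(1-p)^{2n-4}$, Jensen's inequality gives the first claim.

Let $m=|E|$ and $p'=2p/(1+p)$, and let $\EE'$ denote expectation in $\GG(n,p')$. Comparing the probabilities of each graph gives, for every function $Z$ of~$G$,
\begin{equation}\label{tilt}
\EE[2^mZ]=(1+p)^{\binom n2}\,\EE'[Z].
\end{equation}
Take $Z=2^{Y-m}$ and note that $\EE'[m-Y]\le\binom n2p'\cdot2np'$. Jensen's inequality gives $\ln\EE[2^Y]\ge\binom n2p\,(1-O(np))$.
\end{proof}

For the sharp bound, set $\eta(a)=a-a\ln a$ and $\pi(a)=1-e^{-a}(1+a)$. With the convention $0\ln0=0$, define
\[
\Psi(a,b,c)=\eta(a)+\eta(b)+\eta(c)+c\ln\pi(a)-\frac{(a+b)^2}{2}-ab.
\]
Let $c^*=\zeta e^{\beta}(e^\zeta-1-\zeta)$ and $\Psi^*=\Psi(\zeta,\beta,c^*)$. By~\eqref{param},
\[
\zeta+2\beta+c^*=k,\qquad \ln\beta=2\ln\zeta+\beta,\qquad \ln\frac{c^*}{\pi(\zeta)}=\ln\zeta+\zeta+\beta .
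\]
Substitution gives $\Psi^*=k-\beta-k\ln\zeta-k(\zeta+\beta)+(\zeta+\beta)^2/2$, that is,
\begin{equation}\label{psistar}
k\ln k-k+\Psi^*=k\,\sigma(k).
\end{equation}
We also write $\pi_s$ for the probability that a binomial variable with parameters $(s,p)$ is at least~$2$.

\begin{proposition}\label{count}
If $np\to k\in(0,2]$, then $M(n,p)\ge e^{\sigma(k)n-o(n)}$.
\end{proposition}
\begin{proof}
Let $s_1=\lfloor\zeta n/k\rfloor$, $s_2=\lfloor\beta n/k\rfloor$ and $c_1=n-s_1-2s_2$. Call a partition $(S_1,S_2,C_1,C_2)$ of $V$, with parts of sizes $s_1,s_2,c_1,s_2$, \emph{good} if:
\begin{enumerate}
\item[(i)] $S=S_1\cup S_2$ is independent, and there is no edge between $S_1$ and $C_2$;
\item[(ii)] there is a perfect matching between $S_2$ and $C_2$;
\item[(iii)] every nonempty $B\subseteq C_1$ has more than $|B|$ neighbors in $S_1$.
\end{enumerate}
By Hall's theorem $V\setminus S$ can then be matched into $S$, so $S$ is a maximum independent set. Moreover, $C_2$ is the unique largest $B\subseteq V\setminus S$ with $|\Gamma(B)\cap S|\le|B|$, and $S_2=\Gamma(C_2)\cap S$. Hence $S$ determines the partition, and $\mu(G)$ is at least the number of good partitions. For a fixed partition, the three conditions concern disjoint sets of vertex pairs and are independent.

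For (ii), fix one of the $s_2!$ possible matchings. Given that it is present, it is the only one if it has no alternating cycle. There are at most $s_2^\ell$ possible alternating cycles with $\ell\ge2$ further edges. By Harris's inequality~\cite{Ha}, none occurs with probability at least $\prod_{\ell\ge2}(1-p^\ell)^{s_2^\ell}$. This is $\Omega(1)$ because $ps_2\to\beta<1$. So (ii) has probability $\Omega(s_2!\,p^{s_2})$.

For (iii), condition on every vertex of $C_1$ having at least two neighbors in $S_1$, an event of probability $\pi_{s_1}^{c_1}$. Let each vertex of $C_1$ choose two of these neighbors at random. We obtain $c_1$ independent uniform pairs in $S_1$. If they are distinct and form a forest, then (iii) holds. Since $\beta<3/4$ and $\zeta<e^{-1/2}$,
\[
2c_1/s_1\to2e^\beta(e^\zeta-1-\zeta)<0.97 .
\]
The pairs are thus distinct with probability $\Omega(1)$. They then form a uniform random graph of mean degree below $0.97$, which is a forest with probability $\Omega(1)$~\cite{ER}. Altogether,
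\[
M(n,p)\ge\Omega(1)\cdot n!\,p^n\cdot\frac{p^{-s_1}}{s_1!}\,\frac{p^{-s_2}}{s_2!}\,\frac{p^{-c_1}}{c_1!}\;\pi_{s_1}^{c_1}\,(1-p)^{\binom{s_1+s_2}2+s_1s_2}.
\]
By Stirling's formula and $\pi_{s_1}\to\pi(\zeta)$, the right-hand side is $\exp\big(\frac nk(k\ln k-k+\Psi^*)+o(n)\big)$. Now apply~\eqref{psistar}.
\end{proof}

\begin{theorem}\label{lower}
Assume $\NP\ne\coNP$, and let $u$ be a polynomial potential.
\begin{enumerate}
\item For every $k>0$, $\limsup_n\frac1n\ln\TT_u(n,k/n)\ge\frac{\ln2}2ke^{-2k}$.
\item For $0<k\le2$, $\limsup_n\frac1n\ln\TT_u(n,k/n)\ge\sigma(k)$.
\item If $np\to0$ and $p\ge n^{-2+\varepsilon}$ for a fixed $\varepsilon>0$, then $\limsup_n\frac{1}{n^2p}\ln\TT_u(n,p)\ge\frac12$.
\end{enumerate}
For additive potentials, these bounds hold with $\liminf$ and without any complexity assumption.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{traps} to the class of all graphs, with $d=3$ for the first two items and $d\ge\max\{3,3/\varepsilon\}$ for the third. For infinitely many $n$ we get an $n$-trap with $N=n^{1/d}$ vertices. The logarithm of $p^{N^2}(1-p)^{nN}$ is $O(n^{2/d}\ln n)$ in absolute value. This is $o(n)$ in the first two items and $o(n^2p)$ in the third. Theorem~\ref{basic}, Lemma~\ref{isolated} and Proposition~\ref{count} give the bounds. For additive potentials, use Lemma~\ref{additive} in place of Lemma~\ref{traps}.
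\end{proof}

A trap for $u_{\LP}$ is a trap for every larger potential. So these bounds also hold unconditionally for the algorithm of~\cite{BCDP}.

\subsection{Other branching rules}\label{rules}

A \emph{local rule of radius $\rho\ge1$} assigns a score to each isomorphism class of rooted graphs. At a node $t$, it branches on the free vertex whose ball of radius $\rho$ in $G[R(t)]$ has the highest score, with ties going to the smallest index. If no vertex is free, it chooses any undecided vertex.

\begin{theorem}\label{local}
Assume $\NP\ne\coNP$. For all $k>0$ and $\rho\ge1$ there is $c>0$ such that, with any local rule of radius $\rho$ and any polynomial potential, the expected number of nodes expanded in $\GG(n,k/n)$ is at least $2^{cn}$ for infinitely many~$n$.
\end{theorem}
\begin{proof}
Let $\mathcal H$ be the class of graphs with all degrees in $\{2,3\}$ and girth greater than $2\rho+1$. The problem is $\NP$-complete on $\mathcal H$. Indeed, it is so for maximum degree three~\cite{GJS}, vertices of degree at most one can be taken greedily, and subdividing an edge twice raises $\alpha$ by exactly one~\cite{Po}. By Lemma~\ref{traps}, for infinitely many $n$ there is an $n$-trap $H\in\mathcal H$ with $n^{1/3}$ vertices.

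Let $B$ be a ball of highest score in $H$. It is a rooted tree in which every vertex of depth less than $\rho$ has a child. Working down from the root, match each still unmatched vertex of depth less than $\rho$ to a child. Then attach a new pendant vertex to each unmatched vertex of depth~$\rho$. In the resulting tree $T$, the ball around the root is~$B$. Since $T$ has a perfect matching, both of its color classes are maximum independent sets.

Let $G$ be the disjoint union of $G'$ and $H$, as before. Consider an expanded node $t$ of value $\alpha(G)$ with $V(H)\subseteq R(t)$. Suppose $R(t)$ contains $j$ components of $G'$ isomorphic to $T$. We claim that the subtree rooted at $t$ has at least $2^j$ expanded nodes, and argue by induction on the number of undecided vertices. The case $j=0$ is trivial. If $j\ge1$, the rule does not choose a vertex of $H$, since the root of a copy of $T$ has at least the same score and a smaller index. By~(F2), every child of value $\alpha(G)$ is then expanded. If the chosen vertex lies in one of the $j$ copies, both children have value $\alpha(G)$ and keep $j-1$ copies. Otherwise some child has value $\alpha(G)$ and keeps all $j$ copies. This proves the claim.

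The expected number of components of $G'$ isomorphic to a fixed tree is $\Theta(n)$~\cite{ER}, and only finitely many trees $T$ can arise for a given~$\rho$. The graph $G$ has the required form with probability $e^{-o(n)}$. The claim at the root and Jensen's inequality finish the proof.
\end{proof}

Some restriction on the rule is necessary.

\begin{proposition}
Let $k<1$. Choose a spanning forest of $G$, and move one endpoint of each remaining edge to the front of the order. With the LP potential, the expected number of nodes expanded in $\GG(n,k/n)$ is then $O(n)$.
\end{proposition}
\begin{proof}
From level $r(G)$ on, the free vertices induce a forest, so $u_{\LP}=\val$ (see Lemma~\ref{gap}). Once such a node is selected, the tie-breaking rule leads straight to a leaf. So at most $2^{r(G)}+n$ nodes are expanded. Now $2^{r(G)}$ is the number of subgraphs that are edge-disjoint unions of cycles. Hence $\EE[2^{r(G)}]\le\prod_C(1+p^{|C|})\le\exp(\sum_{\ell\ge3}k^\ell)$, where $C$ ranges over the cycles of the complete graph.
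\end{proof}

\section{Matching upper bounds with the LP potential}

\subsection{The error of the relaxation}

\begin{lemma}\label{gap}
Every graph $F$ satisfies $\alpha^*(F)-\alpha(F)\le f(F)/2$ and $2f(F)\le r(F)+\varphi(F)$.
\end{lemma}
\begin{proof}
The linear program has an optimal solution with values in $\{0,\frac12,1\}$~\cite{NT}. Let $A$ and $B$ be the sets of vertices with values $1$ and~$\frac12$. Then $A$ is independent and has no neighbor in~$B$. The graph $F[B]$ contains an induced forest on at least $|B|-f(F)$ vertices. Thus $\alpha(F)\ge|A|+(|B|-f(F))/2$, which is the first claim.

If two distinct cycles meet, they have a common vertex $v$ at which they use different pairs of edges. The restriction of the cycle space to the edges at $v$ then has rank at least two, so deleting $v$ lowers $r$ by at least two. Repeat this until the remaining cycles are vertex-disjoint. If $\ell\le\varphi(F)$ cycles remain, we have deleted at most $(r(F)-\ell)/2$ vertices. A further $\ell$ deletions leave a forest.
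\end{proof}

For a node $t=(S,X)$, let $S^+(t)$ be the union of $S$ and a maximum independent set of $G[R(t)]$. Since the order is fixed, $t$ is determined by its level and $S^+(t)$. Let $u\le u_{\LP}$ be a potential. By~(F1), every expanded node satisfies
\begin{equation}\label{slack}
\alpha(G)-|S^+(t)|\le\alpha^*(G[R(t)])-\alpha(G[R(t)]).
\end{equation}
Up to a factor $n$, it therefore suffices to count the sets $S^+(t)$ that satisfy~\eqref{slack}.

\subsection{Average complexity when $np\to0$}

\begin{proposition}\label{upperzero}
If $np\to0$ and $u\le u_{\LP}$, then $\TT_u(n,p)=O\big(n\exp(n^2p/2+n^3p^2)\big)$.
\end{proposition}
\begin{proof}
Write $k=np\le1$, $m=|E|$ and $r=r(G)$. By~\eqref{slack} and Lemma~\ref{gap}, $S^+(t)$ is obtained from a maximal independent set by deleting at most $r/2$ vertices. There are at most $2^m$ maximal independent sets, because every minimal vertex cover arises by choosing one endpoint of each edge. Also $\sum_{d\le r/2}\binom nd\le(1+k^2)^nk^{-r}$. By~\eqref{tilt},
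\[
\TT_u(n,p)\le n\,e^{k^2n}\,\EE[2^mk^{-r}]\le n\,e^{k^2n+kn/2}\,\EE'[k^{-r}].
\]
It remains to show that $\EE'[k^{-r}]=O(1)$. Let $K$ range over the connected subgraphs of the complete graph that contain a cycle. Summing over the possible families of cyclic components, and using $p'\le2p$, gives
\[
\EE'[k^{-r}]\le\prod_K\big(1+(2p)^{|E(K)|}k^{-r(K)}\big).
\]
Each $K$ is a spanning tree together with $r(K)\ge1$ further edges. Moreover $2p/k=2/n$, and $(1+2/n)^{\binom s2}-1\le e^ss^2/n$ for $s\le n$. Hence
\[
\ln\EE'[k^{-r}]\le\sum_{s=3}^n\binom ns s^{s-2}(2p)^{s-1}\frac{e^ss^2}{n}\le\frac1{2k}\sum_{s\ge3}(2e^2k)^s=O(k^2).\qedhere
\]
\end{proof}

Since $u_{\LP}$ is additive, Proposition~\ref{upperzero} and Theorem~\ref{lower} give the following.

\begin{theorem}\label{vanishing}
Let $np\to0$ and $p\ge n^{-2+\varepsilon}$ for a fixed $\varepsilon>0$. Then $\ln\TT_{\LP}(n,p)=(1+o(1))\,n^2p/2$. If $\NP\ne\coNP$, there is no polynomial potential $u$ and constant $c<1/2$ with $\ln\TT_u(n,p)\le c\,n^2p$ for all large~$n$.
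\end{theorem}

\subsection{Average complexity when $np=k\le1/2$}

Graphs on which the relaxation has a linear error are exponentially rare, but their search trees can be exponentially larger. To compare the two effects, we split an independent set into a part whose optimality is certified by a matching, and a remainder. We show that~\eqref{slack} forces many edges on the remainder, and that their cost outweighs the gain.

\subsubsection{Decomposing an independent set}

The next lemma is a form of the Dulmage--Mendelsohn decomposition. We use a theorem of Lov\'asz~\cite[Section~1.3]{LP}: if, in a bipartite graph with sides $I$ and $D$, every nonempty $A\subseteq I$ has more than $|A|$ neighbors, then the graph contains a forest in which every vertex of $I$ has degree two.

\begin{lemma}\label{decomp}
For every independent set $S$ of $G$ there is a partition $(S_1,S_2,C_1,C_2,I,D)$ of $V$ with $S=S_1\cup S_2\cup I$ and the following properties, where $S_0=S_1\cup S_2$ and $Q=I\cup D$.
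\begin{enumerate}
\item[(a)] There is no edge inside $S_0$, between $S_0$ and $Q$, or between $S_1$ and $C_2$.
\item[(b)] There is a perfect matching between $S_2$ and $C_2$.
\item[(c)] Every vertex of $C_1$ has at least two neighbors in $S_1$, and $C_1$ can be matched into $S_1$.
\item[(d)] $G$ contains a forest with vertex set $Q$ whose edges all join $I$ to $D$, and in which every vertex of $I$ has degree two. This forest has $j=|D|-|I|$ components.
\end{enumerate}
\end{lemma}
\begin{proof}
For $A\subseteq S$ put $\delta(A)=|A|-|\Gamma(A)|$. Let $S_0$ be a largest maximizer of $\delta$, and let $S_1$ be a minimal maximizer contained in~$S_0$. Set
\[
S_2=S_0\setminus S_1,\qquad C_1=\Gamma(S_1),\qquad C_2=\Gamma(S_0)\setminus C_1,\qquad I=S\setminus S_0,
\]
and let $D$ be the rest of~$V$. Then (a) is clear.

We have $|S_2|=|C_2|$. For $A\subseteq S_2$, the inequality $\delta(S_1\cup A)\le\delta(S_1)$ says that $|\Gamma(A)\cap C_2|\ge|A|$. Hall's theorem gives~(b).

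For nonempty $B\subseteq C_1$, put $A=\Gamma(B)\cap S_1\ne\emptyset$. By minimality, $\delta(S_1)>\delta(S_1\setminus A)\ge\delta(S_1)-|A|+|B|$. So $|A|>|B|$, which gives~(c).

For nonempty $A\subseteq I$, the inequality $\delta(S_0\cup A)<\delta(S_0)$ says that $|\Gamma(A)\cap D|>|A|$. Lov\'asz's theorem gives the forest in~(d). It has $2|I|$ edges, hence $|Q|-2|I|=j$ components.
\end{proof}

Fix such a partition for each $S$. Call $S$ \emph{relevant} if $\alpha(G)-|S|\le f(G[Q])/2$. Every maximum independent set is relevant.

\begin{lemma}\label{relevant}
If $u\le u_{\LP}$ and $t$ is expanded, then $S^+(t)$ is relevant.
\end{lemma}
\begin{proof}
Decompose $S^+(t)$ and write $R=R(t)$. By (b) and (c), $C_1\cup C_2$ can be matched into~$S_0$. The partner of a free vertex of $C_1\cup C_2$ is not taken at~$t$. As this partner lies in $S^+(t)$, it is free too. So $R\setminus Q$ is covered by $|S_0\cap R|$ edges and single vertices, and
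\[
\alpha^*(G[R])\le|S_0\cap R|+\alpha^*(G[R\cap Q]).
\]
By~(a), $\alpha(G[R])\ge|S_0\cap R|+\alpha(G[R\cap Q])$. By Lemma~\ref{gap}, the right-hand side of~\eqref{slack} is then at most $f(G[R\cap Q])/2\le f(G[Q])/2$.
\end{proof}

\begin{lemma}\label{dense}
If $S$ is relevant, then $G[Q]$ has at least $\frac74j-2\varphi(G)$ edges outside the forest of Lemma~\ref{decomp}(d).
\end{lemma}
\begin{proof}
Write $f=f(G[Q])$ and $\varphi=\varphi(G)$. By~(a), $\alpha(G)\ge|S_0|+\alpha(G[Q])$, so relevance gives
\begin{equation}\label{aq}
\alpha(G[Q])\le|I|+f/2 .
\end{equation}
On the other hand, $\alpha(G[Q])\ge(|Q|-f)/2=|I|+(j-f)/2$. Hence $j\le2f$.

Every component $K$ of $G[Q]$ satisfies $\alpha(K)\ge|I\cap V(K)|$. Its vertex set is a union of components of the forest, so fewer than half of its vertices lie in~$I$. The inequality is therefore strict when $K$ is a tree. By~\eqref{aq}, at most $f/2$ components are trees, and at most $\varphi$ components are not. Lemma~\ref{gap} gives $r(G[Q])\ge2f-\varphi$. Thus
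\[
|E(G[Q])|\ge|Q|-(f/2+\varphi)+(2f-\varphi)\ge|Q|+\tfrac34j-2\varphi .
\]
The forest has $|Q|-j$ edges, and the claim follows.
\end{proof}

\subsubsection{The weights of the two parts}

From now on $p=k/n$ with $0<k\le1/2$. At $\beta=0.096$, equations~\eqref{param} give $\zeta=0.2953\ldots$ and $k=0.502\ldots$ By monotonicity, throughout our range,
\begin{equation}\label{zeta}
\zeta<0.296,\qquad\ln\zeta<-1.217 .
\end{equation}
We shall see that each vertex of $Q$ contributes a factor of at most $e^{1.211}$, and costs the certified part a factor of at least~$1/\zeta$.

Put $\varphi_0=\lceil n/\sqrt{\ln n}\rceil$ and fix a set $Q$ of $q$ vertices. Consider pairs made of a partition $Q=I\cup D$ and a forest as in Lemma~\ref{decomp}(d), such that $G[Q]$ has at least $\frac74j-2\varphi_0$ further edges. Let $W_q$ be the expected number of such pairs.

\begin{lemma}\label{remainder}
Uniformly in $0\le q\le n$, $W_q\le q!\,p^q\,e^{1.211q+o(n)}$.
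\end{lemma}
\begin{proof}
We have $W_0=1$, so let $q\ge1$ and $x=pq\in(0,1/2]$. A component of the forest with $\ell$ vertices in $D$ is a tree on these vertices, each edge of which is subdivided by a vertex of~$I$. By Cayley's formula, the exponential generating function of the components is
\[
U(z)=\sum_{\ell\ge1}\frac{\ell^{\ell-2}}{\ell!}\,z^{2\ell-1}.
\]
The classical identity $\sum_{\ell\ge1}\ell^{\ell-2}e^{-\ell}/\ell!=1/2$ gives $U(e^{-1/2})=\sqrt e/2$. The number of possible pairs with $j$ components is thus
\[
q!\,[z^q]\frac{U(z)^j}{j!}\le q!\,e^{q/2}\frac{(\sqrt e/2)^j}{j!}.
\]
A given forest is present with probability $p^{q-j}$. For $w\ge1$, the exponential Markov inequality bounds the probability of the further edges by $w^{2\varphi_0-7j/4}e^{(w-1)pq^2/2}$. Summing over~$j$,
\[
W_q\le q!\,p^q\,w^{2\varphi_0}\exp\left\{\frac1p\left(\frac x2+\frac{\sqrt e}2w^{-7/4}+\frac{(w-1)x^2}2\right)\right\}.
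\]
Take $w=\min\{\frac32x^{-8/11},\ln n\}$, so that $w^{2\varphi_0}=e^{o(n)}$. Since $\frac{\sqrt e}2(\frac32)^{-7/4}+\frac34<1.16$, the expression in round brackets is at most
\[
x\left(\frac12+1.16\,x^{3/11}-\frac x2\right)+(\ln n)^{-7/4}.
\]
The factor multiplying $x$ increases on $(0,1/2]$, because its derivative is at least $1.16\cdot\frac3{11}\cdot2^{8/11}-\frac12>0$. At $x=1/2$ it equals $1.2101\ldots$, which proves the lemma.
\end{proof}

\begin{lemma}\label{concave}
If $a,b,c,x\ge0$ and $a+2b+c+x=k\le1/2$, then
\[
\Psi(a,b,c)-x(a+b)\le\Psi^*+x\ln\zeta .
\]
\end{lemma}
\begin{proof}
Let $\Theta=\Psi(a,b,c)-x(a+b+\ln\zeta)$, and substitute $x=k-a-2b-c$. For every real $y$ we have $\eta(c)+cy\le e^y$, with equality at $c=e^y$. The terms of $\Theta$ that contain $c$ therefore satisfy
\[
\eta(c)+c\,\big(\ln\pi(a)+a+b+\ln\zeta\big)\le\zeta e^b(e^a-1-a),
\]
and this also holds for $a=0$. Hence $\Theta\le g(a,b)$, where
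\[
g(a,b)=\eta(a)+\eta(b)+(a+2b-k)\ln\zeta+\zeta e^b(e^a-1-a)+\frac{a^2}2+ab+\frac{3b^2}2-k(a+b).
\]
Equality holds at $(a,b,c,x)=(\zeta,\beta,c^*,0)$, so $g(\zeta,\beta)=\Psi^*$. By~\eqref{param}, both derivatives
\begin{align*}
g_a&=\ln(\zeta/a)+\zeta e^b(e^a-1)+a+b-k,\\
g_b&=\ln(\zeta^2/b)+\zeta e^b(e^a-1-a)+a+3b-k
\end{align*}
vanish at $(\zeta,\beta)$. As $g$ is continuous, it remains to show that it is concave on the triangle $a,b>0$, $a+2b\le1/2$. There, \eqref{zeta} gives $\zeta e^{a+b}<0.5$ and $\zeta e^b(e^a-1)\le\zeta(e^{1/2}-1)<0.2$. Consequently
\begin{gather*}
-g_{aa}=\frac1a-1-\zeta e^{a+b}\ge\frac1a-1.5>0,\qquad
-g_{bb}=\frac1b-3-\zeta e^b(e^a-1-a)\ge\frac1b-3.2>0,\\
0<g_{ab}=1+\zeta e^b(e^a-1)\le1.2 .
\end{gather*}
The Hessian is negative definite, since
\[
ab\,(g_{aa}g_{bb}-g_{ab}^2)\ge(1-1.5a)(1-3.2b)-1.44ab\ge1-1.6(a+2b)>0.\qedhere
\]
\end{proof}

\subsubsection{The optimal exponent}

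\begin{proposition}\label{upperk}
For $0<k\le1/2$, the expected number of relevant sets in $\GG(n,k/n)$ is at most $e^{\sigma(k)n+o(n)}$.
\end{proposition}
\begin{proof}
The expected number of cycles is at most $\sum_{\ell\ge3}k^\ell<1$. Counting families of vertex-disjoint cycles gives $\PP(\varphi(G)\ge\varphi_0)\le1/\varphi_0!$. Such graphs thus contribute at most $2^n/\varphi_0!=o(1)$.

For the other graphs, Lemma~\ref{dense} applies with $\varphi_0$ in place of~$\varphi(G)$. A relevant set is determined by its partition. Fix the sizes $s_1=|S_1|$, $s_2=|S_2|=|C_2|$, $c_1=|C_1|$ and $q=|Q|$. Properties (a), (b), (c) of Lemma~\ref{decomp} and the conditions on $G[Q]$ concern disjoint sets of vertex pairs. The expected number of partitions with these sizes is therefore at most
\[
\frac{n!}{s_1!\,(s_2!)^2\,c_1!\,q!}\cdot(1-p)^{\binom{s_1+s_2}2+s_1s_2+(s_1+s_2)q}\cdot s_2!\,p^{s_2}\cdot\pi_{s_1}^{c_1}\cdot W_q .
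\]
By Lemma~\ref{remainder} and $n=s_1+2s_2+c_1+q$, this is at most
\begin{equation}\label{term}
n!\,p^n\cdot\frac{p^{-s_1}}{s_1!}\,\frac{p^{-s_2}}{s_2!}\,\frac{p^{-c_1}}{c_1!}\;\pi_{s_1}^{c_1}\,(1-p)^{\binom{s_1+s_2}2+s_1s_2+(s_1+s_2)q}\,e^{1.211q+o(n)}.
\end{equation}
Put $(a,b,c,x)=p\cdot(s_1,s_2,c_1,q)$. For every integer $s\ge0$ we have $p^{-s}/s!\le e^{\eta(ps)/p}$. A binomial variable with parameters $(s_1,p)$ is dominated by a Poisson variable of mean $-s_1\ln(1-p)=a(1+O(p))$. The formula $\pi(a)=\int_0^aye^{-y}\,dy$ shows that $\pi(\lambda a)\le\lambda^2\pi(a)$ for $\lambda\ge1$. Hence $\pi_{s_1}^{c_1}=O(\pi(a)^{c_1})$. So, uniformly in the sizes, \eqref{term} is at most
\[
\exp\Big\{\frac nk\Big(k\ln k-k+\Psi(a,b,c)-x(a+b)+1.211x\Big)+o(n)\Big\}.
\]
By Lemma~\ref{concave}, \eqref{psistar} and~\eqref{zeta}, the expression in round brackets is at most
\[
k\sigma(k)+x(1.211+\ln\zeta)\le k\sigma(k).
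\]
There are only $O(n^3)$ choices of sizes, and the proposition follows.
\end{proof}

\begin{theorem}\label{main}
Let $0<k\le1/2$, and let $\sigma(k)$ be given by~\eqref{sigma}. Then
\[
\lim_{n\to\infty}\frac1n\ln\TT_{\LP}(n,k/n)=\lim_{n\to\infty}\frac1n\ln M(n,k/n)=\sigma(k).
\]
If $\NP\ne\coNP$, then moreover
\[
\min_{u\ \mathrm{polynomial}}\ \limsup_{n\to\infty}\frac1n\ln\TT_u(n,k/n)=\sigma(k).
\]
\end{theorem}
\begin{proof}
The number of relevant sets is at least $\mu(G)$. By Lemma~\ref{relevant}, it is also at least $1/n$ times the number of nodes expanded with any potential $u\le u_{\LP}$. Proposition~\ref{upperk} thus gives all the upper bounds. The lower bounds are Proposition~\ref{count} and Theorem~\ref{lower}, since $u_{\LP}$ is both additive and polynomial.
\end{proof}

\begin{remark}
The potential built on the Lov\'asz number is additive, and $\vartheta\le\alpha^*$. The same proof therefore shows, with no complexity assumption, that this semidefinite bound has exactly the exponent $\sigma(k)$ of the LP bound for $k\le1/2$.
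\end{remark}

\begin{remark}
The restriction $k\le1/2$ comes from the estimates in Lemmas~\ref{remainder} and~\ref{concave}. We do not know the largest $k$ for which the LP potential has the optimal exponent.
\end{remark}

\end{document}
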